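\documentclass[1p,preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\T}{{\sf T}}
\newcommand{\MD}{\mathscr{MD}}
\newcommand{\LMD}{\mathscr{LMD}}
\newcommand{\JD}{\mathscr{JD}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\begin{frontmatter}
\title{On the gap between local and global maxima in the orthogonal diagonalization of third order symmetric tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how far from optimal a local solution of the approximate orthogonal diagonalization problem can be. For real third order symmetric tensors of dimension $n\ge3$, we prove that the global maximum of the squared norm of the diagonal is at most $(2n-3)^2$ times any local maximum, and that this constant is best possible. The bound still holds if the global maximum is taken over three independent rotations, and it only needs local maximality of the $3\times3\times3$ principal subtensors. No finite bound holds for Jacobi diagonal tensors, or for local maxima in order four or higher. If all principal subtensors of dimension $k\ge3$ are maximally diagonal, we show that the worst-case ratio is $\min\{n^2/k,\,n^3/k^3\}$, up to absolute constants and a factor $\log^3(en/k)$.
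\end{abstract}

\begin{keyword}
symmetric tensors; approximate tensor diagonalization; local maxima; Jacobi-type algorithms; approximation ratio

\MSC[2020] 15A69, 65F99, 90C26
\end{keyword}
\end{frontmatter}

\section{Introduction}

A symmetric tensor usually has no orthonormal basis in which it is diagonal. One therefore looks for a basis that makes its diagonal as large as possible, a problem that comes from \emph{Independent Component Analysis} \cite{Comon94}. The standard methods are local. Much is known about the convergence of Jacobi-type algorithms for this problem and its variants \cite{LUC18,ULC20,Begovic,LCDU26}, but convergence says nothing about the quality of the limit. For some related objectives with exactly decomposable data, the local maxima have been classified, on the sphere \cite{AGHKT} and on the orthogonal group \cite{Boumal,Jin}. For arbitrary data, there are estimates for the \emph{global} optimum of the rank one problem \cite{AKU,KT}.

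The closest earlier work is that of Li, Usevich and Comon \cite{LUC19}, who introduced the classes of Jacobi diagonal, locally maximally diagonal and maximally diagonal tensors. They proved that in dimension two every local maximum is global, even when the three modes may be rotated independently. In higher dimensions, they showed that independent rotations can do strictly better (see also \cite{MK}), and that local maximality cannot be read off from the $3$-dimensional subtensors. These results tell the classes apart. In this paper, we ask what membership in each class \emph{guarantees} about the size of the diagonal. To our knowledge, no such guarantee was known for local maxima in dimension greater than two.

\textbf{Notation.}
We write $\mathscr{S}_n$ for the space of real symmetric $n\times n\times n$ tensors, $\mathscr{O}_n$ for the orthogonal group, and $\|\cdot\|$ for the Frobenius or Euclidean norm. The columns of the identity matrix $I$ are $e_1,\dots,e_n$, and $\mathbf{1}$ is their sum. A tensor $\A\in\mathscr{S}_n$ is identified with the trilinear form $\A(x,y,z)$. Its cubic form, diagonal entries and trace vector are
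\[
p(x)=\A(x,x,x),\qquad a_i=\A_{iii},\qquad (\tr\A)_i=\sum_j\A_{ijj}.
\]
For $S\subseteq\{1,\dots,n\}$, the \emph{principal subtensor} $\A^S$ consists of the entries with all indices in $S$. If $P,Q,R\in\mathscr{O}_n$ have columns $x_i,y_i,z_i$, respectively, we put
\[
\F(P,Q,R)=\sum_{i=1}^n\A(x_i,y_i,z_i)^2,\qquad f(Q)=\F(Q,Q,Q).
\]
The maxima of these functions are $\F^*$ and $f^*$. The signs of the columns play no role, so the same maxima are obtained on the special orthogonal group. We always have
\[
\sum_i a_i^2=f(I)\le f^*\le\F^*\le\|\A\|^2 .
\]
For a positive semidefinite matrix $\Omega$, let $\|x\|_\Omega=(x^\T\Omega x)^{1/2}$. The letters $c,C,C_0,C_1$ denote positive absolute constants, and $c,C$ may change from line to line.

\textbf{Contribution.}
Let $n\ge3$.
(i) For every $\A\in\mathscr{S}_n$ and every local maximum point $Q$ of $f$, we prove that
\begin{equation}\label{eq:main}
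\F^*\le(2n-3)^2f(Q)\qquad\text{and}\qquad\|\A\|^2\le(4n^2-9n+6)f(Q).
\end{equation}
Both constants are best possible for every $n$, and the first remains so with $f^*$ in place of $\F^*$ (Theorem~\ref{thm:local}). At $n=2$ the first constant is $1$, so \eqref{eq:main} extends the two-dimensional theorem \cite[Theorem 5.3]{LUC19} to all dimensions.
(ii) The proof only uses rotations of three columns at a time. In contrast, optimality under all rotations of two columns gives no finite bound, and neither does local maximality for tensors of order at least four.
(iii) Suppose that no orthogonal transformation of $k$ columns of $Q$ increases $f$, where $3\le k\le n$. We prove that
\[
\F^*\le C\min\{n^2/k,\ n^3/k^3\}\,f(Q),
\]
and that this is sharp up to a factor $C\log^3(en/k)$ (Theorem~\ref{thm:block}). Thus the guarantee for the stopping points of block Jacobi methods changes regime near $k=\sqrt n$, and it is independent of the dimension only when $k$ is proportional to $n$.

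\textbf{Organization.}
Section~\ref{sec:classes} defines the classes and their worst-case ratios, and treats the cases where these ratios are infinite. Section~\ref{sec:local} computes the ratios for local maxima. Section~\ref{sec:block} deals with blocks of size $k$. Two technical lemmas are proved in \ref{sec:proofs}.

\section{Classes of tensors and their worst-case ratios}\label{sec:classes}

\subsection{Definitions of classes}

Following \cite{LUC19}, a tensor $\A\in\mathscr{S}_n$ is \emph{maximally diagonal} if $I$ is a global maximum point of $f$, and \emph{locally maximally diagonal} if $I$ is a local maximum point. It is \emph{Jacobi diagonal} if $f(G)\le f(I)$ for every Givens rotation $G$. These classes are denoted by $\MD_n$, $\LMD_n$ and $\JD_n$. Statements about a general point $Q$ reduce to statements about $I$ by writing $\A$ in the basis formed by the columns of $Q$.

\begin{definition}
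Let $2\le k\le n$. The class $\MD_{n,k}$ consists of the tensors $\A\in\mathscr{S}_n$ such that $\A^S\in\MD_k$ whenever $|S|=k$. The class $\LMD_{n,k}$ is defined in the same way from $\LMD_k$.
\end{definition}

A rotation of the coordinates in $S$ leaves the other diagonal entries unchanged. Hence $\MD_{n,k}$ is the set of tensors that a Jacobi-type method with blocks of size $k$ cannot improve. For the same reason, both local and global maximality pass to principal subtensors. Since $\LMD_2=\MD_2$ by \cite[Lemma 3.7]{LUC19}, we have, for $n\ge3$,
\[
\MD_n=\MD_{n,n}\subseteq\dots\subseteq\MD_{n,3}\subseteq\LMD_{n,3}\subseteq\MD_{n,2}=\JD_n,
\]
and also $\LMD_n\subseteq\LMD_{n,3}$.

\begin{definition}
The \emph{worst-case ratios} of a class $\mathscr{C}\subseteq\mathscr{S}_n$ are
\[
\rho(\mathscr{C})=\sup\frac{f^*}{f(I)},\qquad
\hat\rho(\mathscr{C})=\sup\frac{\F^*}{f(I)},\qquad
\kappa(\mathscr{C})=\sup\frac{\|\A\|^2}{f(I)}.
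\]
The suprema are over the nonzero $\A\in\mathscr{C}$, and a quotient is $\infty$ when $f(I)=0$.
\end{definition}

For the classes above, $1\le\rho\le\hat\rho\le\kappa$.

\subsection{First and second order conditions}

Let $N$ be the matrix with entries $N_{jl}=a_j\A_{jjl}$. Let $\Delta$ be skew-symmetric, with columns $\delta_j$. Expanding $p$ at the columns of $e^{\Delta}$, we find
\[
f(e^{\Delta})=f(I)+6\tr(N\Delta)+3H(\Delta)+O(\|\Delta\|^3),
\]
where
\begin{equation}\label{eq:hess}
H(\Delta)=3\sum_j\A(e_j,e_j,\delta_j)^2+2\sum_ja_j\A(e_j,\delta_j,\delta_j)+\tr(N\Delta^2).
\end{equation}
Thus $I$ is stationary exactly when $N$ is symmetric, and $6H$ is the Riemannian Hessian of \cite[Corollary 4.2]{LUC19}. We also need the \emph{stationary diagonal ratios} of that paper.

\begin{lemma}[{\cite[Definition 3.11 and Theorem 3.13]{LUC19}}]\label{lem:gamma}
If $\A\in\JD_n$, there are numbers $\gamma_{ij}=\gamma_{ji}\in[-1,1/3]$ such that $\A_{ijj}=\gamma_{ij}a_i$ for all $i\ne j$.
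\end{lemma}

\subsection{Two cases without a finite ratio}

\begin{example}
Let $n\ge3$ and $p(x)=\varepsilon\sum_ix_i^3+x_1x_2x_3$. All $2$-dimensional principal subtensors are diagonal, so $\A\in\JD_n$. Letting $\varepsilon\to0$, we get $\rho(\JD_n)=\infty$.
\end{example}

\begin{example}
For a symmetric tensor of order $d$ with associated form $p$, the cost function is again $f(Q)=\sum_jp(q_j)^2$, where $q_j$ are the columns of $Q$. Let $d\ge4$, $n\ge2$, $t>0$ and
\[
p(x)=\sum_ix_i^d-t\,r(x),\qquad r(x)=x_1^2x_2^2(x_1^{d-4}+x_2^{d-4}).
\]
For $Q=e^\Delta$ near $I$, we have $r(q_j)\ge0$ if $j\le2$, and $r(q_j)=O(\|\Delta\|^4)$ otherwise. Hence $0<p(q_j)\le1-\frac d2\|\delta_j\|^2+O(\|\Delta\|^3)$, and
\[
f(e^\Delta)\le n-d\|\Delta\|^2+O(\|\Delta\|^3).
\]
So $I$ is a strict local maximum point with value $n$, for every $t$. But $f^*\ge p((e_1+e_2)/\sqrt2)^2\to\infty$ as $t\to\infty$. Therefore no analogue of \eqref{eq:main} holds in order $d\ge4$.
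\end{example}

\section{Locally maximally diagonal tensors}\label{sec:local}

\subsection{Off-diagonal entries}

Lemma~\ref{lem:gamma} controls the entries with two equal indices. The next lemma controls the other off-diagonal entries. Its proof is given in \ref{sec:proofs}.

\begin{lemma}\label{lem:three}
If $\A\in\LMD_3$, then $\A_{123}^2\le\frac43(a_1^2+a_2^2+a_3^2)$.
\end{lemma}

Let $\A\in\LMD_{n,3}$. Each index lies in $\binom{n-1}{2}$ triples, and each triple accounts for six entries. The two lemmas therefore give
\begin{equation}\label{eq:norms}
\begin{split}
\|\A\|^2&\le\sum_ia_i^2\Big(1+3\sum_{j\ne i}\gamma_{ij}^2+4(n-1)(n-2)\Big),\\
\|\tr\A\|^2&=\sum_ia_i^2\Big(1+\sum_{j\ne i}\gamma_{ij}\Big)^2.
\end{split}
\end{equation}

\subsection{A bound for three independent rotations}

The estimate $\F^*\le\|\A\|^2$ is too weak to give the exact ratio. In this subsection, we prove an estimate that takes the trace into account.

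\begin{proposition}\label{prop:trace}
Let $n\ge3$. For every $\A\in\mathscr{S}_n$,
\[
\F^*\le\frac{2n-3}{2n}\Big(\|\A\|^2+\frac{3}{n-2}\|\tr\A\|^2\Big).
\]
\end{proposition}

\begin{proof}
We can write $\F^*=\langle\A,\mathcal X\rangle^2$ with $\mathcal X=\sum_i\mu_i\,x_i\otimes y_i\otimes z_i$, where $(x_i)$, $(y_i)$, $(z_i)$ are orthonormal bases and $\sum_i\mu_i^2=1$. Decompose $\mathcal X=\mathcal Y+\mathcal M+\mathcal Z$, where $\mathcal Y$ is the symmetrization and $\mathcal Z$ is the antisymmetrization of $\mathcal X$. The three parts are orthogonal, so
\[
\|\mathcal Y\|^2+\|\mathcal M\|^2+\|\mathcal Z\|^2=1,\qquad \F^*=\langle\A,\mathcal Y\rangle^2.
\]

\noindent\textbf{Step 1.}
For $s=1,2,3$, let $t_s\in\RR^n$ be obtained by contracting with each other the two modes of $\mathcal X$ different from $s$. For instance, $t_3=\sum_i\mu_i\langle x_i,y_i\rangle z_i$. If $\mathcal X'$ is $\mathcal X$ with its first two modes exchanged, then orthonormality of the $z_i$ gives
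\[
\|t_3\|^2=\sum_i\mu_i^2\langle x_i,y_i\rangle^2=\langle\mathcal X,\mathcal X'\rangle .
\]
Similar identities hold for $t_1$ and $t_2$. The average of the three exchanges of modes is the symmetrization minus the antisymmetrization. Therefore
\begin{equation}\label{eq:traces}
\frac13\sum_s\|t_s\|^2=\|\mathcal Y\|^2-\|\mathcal Z\|^2.
\end{equation}

\noindent\textbf{Step 2.}
The three contractions of $\mathcal Y$ equal $\tr\mathcal Y=(t_1+t_2+t_3)/3$, and those of $\mathcal Z$ vanish. So the contractions of $\mathcal M$ are $v_s=t_s-\tr\mathcal Y$, and $v_1+v_2+v_3=0$. Put
\[
V=\sum_s\|v_s\|^2,\qquad \mathcal V_{ijl}=(v_1)_iI_{jl}+(v_2)_jI_{il}+(v_3)_lI_{ij}.
\]
Then $\langle\mathcal M,\mathcal V\rangle=V$ and $\|\mathcal V\|^2=nV+\sum_{s\ne s'}\langle v_s,v_{s'}\rangle=(n-1)V$. By the Cauchy--Schwarz inequality, $V\le(n-1)\|\mathcal M\|^2$. The left side of \eqref{eq:traces} equals $\|\tr\mathcal Y\|^2+V/3$, and thus
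\[
\|\mathcal Y\|^2-\|\tr\mathcal Y\|^2\le\|\mathcal Z\|^2+\frac{n-1}{3}\|\mathcal M\|^2.
\]
Multiply by $\theta=3/(2n-3)$. Since $\theta\le1$ and $\theta(n-1)/3\le1$, we obtain
\begin{equation}\label{eq:ellipsoid}
(1+\theta)\|\mathcal Y\|^2-\theta\|\tr\mathcal Y\|^2\le1.
\end{equation}

\noindent\textbf{Step 3.}
The adjoint of $\tr:\mathscr{S}_n\to\RR^n$ maps $v$ to the symmetrization of $v\otimes I$, whose trace is $\frac{n+2}{3}v$. Write $\A=\A_0+\A_1$, with $\A_0$ in the kernel of $\tr$ and $\A_1$ orthogonal to it. Then $\|\A_1\|^2=\frac{3}{n+2}\|\tr\A\|^2$. With the same splitting of $\mathcal Y$, inequality \eqref{eq:ellipsoid} reads
\[
\frac{2n}{2n-3}\|\mathcal Y_0\|^2+\frac{n-2}{2n-3}\|\mathcal Y_1\|^2\le1.
\]
By the Cauchy--Schwarz inequality again,
\[
\langle\A,\mathcal Y\rangle^2\le\frac{2n-3}{2n}\|\A_0\|^2+\frac{2n-3}{n-2}\|\A_1\|^2
=\frac{2n-3}{2n}\Big(\|\A\|^2+\frac{n+2}{n-2}\|\A_1\|^2\Big),
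\]
which is the claim.
\end{proof}

\begin{remark}
(i) For symmetric $\mathcal X$, Step 1 says that $\|\tr\mathcal X\|=\|\mathcal X\|$. This is a consequence of the quadratic equations for orthogonally decomposable tensors in \cite{BDHR}.\\
(ii) For $n=3$ and $p=6x_1x_2x_3$, the proposition gives $\F^*\le3$. Hence the nonsymmetric rotations found in \cite[Example 5.5]{LUC19} are optimal.
\end{remark}

\subsection{The exact ratios}

We first construct the tensors that show sharpness.

\begin{example}\label{ex:sharp}
For $0\le t\le1$, let $\A^{(t)}\in\mathscr{S}_n$ have entries
\[
\A^{(t)}_{ijl}=\begin{cases}1,&\text{if the three indices are equal},\\-t,&\text{if exactly two are equal},\\-2t,&\text{if they are distinct}.\end{cases}
\]
The matrix $N$ is symmetric, so $I$ is stationary. Let $H_t$ be the form \eqref{eq:hess}. Clearly $H_0(\Delta)=-\|\Delta\|^2$. For $t=1$, put $r=\Delta^\T\mathbf 1$. Since $\Delta_{jj}=0$, we have
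\[
\A^{(1)}(e_j,e_j,\delta_j)=-r_j,\qquad\A^{(1)}(e_j,\delta_j,\delta_j)=\|\delta_j\|^2-2r_j^2,\qquad N=2I-\mathbf 1\mathbf 1^\T.
\]
It follows that
\[
H_1(\Delta)=3\|r\|^2+(2\|\Delta\|^2-4\|r\|^2)+(\|r\|^2-2\|\Delta\|^2)=0.
\]
The diagonal does not depend on $t$, so \eqref{eq:hess} is a convex function of $t$. Hence $H_t(\Delta)\le-(1-t)\|\Delta\|^2$. For every $t<1$, the identity is thus a local maximum point with negative definite Hessian, and $f(I)=n$.

The cubic form of $\A^{(1)}$ is $p(x)=3\langle\mathbf 1,x\rangle\|x\|^2-2\langle\mathbf 1,x\rangle^3$. Consequently,
\[
p(\mathbf 1/\sqrt n)^2=n(2n-3)^2,\qquad\|\A^{(1)}\|^2=n(4n^2-9n+6).
\]
\end{example}

\begin{theorem}\label{thm:local}
Let $n\ge3$, and let $\mathscr C$ be $\LMD_n$ or $\LMD_{n,3}$. Then
\[
\rho(\mathscr C)=\hat\rho(\mathscr C)=(2n-3)^2,\qquad\kappa(\mathscr C)=4n^2-9n+6.
\]
\end{theorem}

\begin{proof}
Since $f^*\ge p(u)^2$ for every unit vector $u$, the lower bounds follow from Example~\ref{ex:sharp} as $t\to1$.

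Now let $\A\in\LMD_{n,3}$. The upper bound on $\kappa$ follows from \eqref{eq:norms} and $|\gamma_{ij}|\le1$. To bound $\hat\rho$, we claim that, for each $i$,
\begin{equation}\label{eq:gammas}
\sum_{j\ne i}\gamma_{ij}^2+\frac1{n-2}\Big(1+\sum_{j\ne i}\gamma_{ij}\Big)^2\le2n-3.
\end{equation}
The number in parentheses lies between $-(n-2)$ and $(n+2)/3$. If $n\ge4$, its absolute value is at most $n-2$, and \eqref{eq:gammas} follows. If $n=3$, the left side is a convex function on $[-1,1/3]^2$, with values $3$, $3$, $11/9$ and $11/9$ at the corners. This proves the claim. By \eqref{eq:norms} and \eqref{eq:gammas},
\[
\|\A\|^2+\frac3{n-2}\|\tr\A\|^2\le\big(1+3(2n-3)+4(n-1)(n-2)\big)f(I)=2n(2n-3)f(I).
\]
Proposition~\ref{prop:trace} now gives $\F^*\le(2n-3)^2f(I)$.
\end{proof}

\begin{remark}
The mean of $f$ over $\mathscr O_n$ is $(6\|\A\|^2+9\|\tr\A\|^2)/((n+2)(n+4))$. For $n\ge3$ and $t$ close to $1$, the nondegenerate local maximum in Example~\ref{ex:sharp} therefore lies below the average value of a random basis.
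\end{remark}

\section{Tensors with maximally diagonal subtensors}\label{sec:block}

In this section, we study how the ratio improves with the block size. For $3\le k\le n$, we put
\[
\Psi_n(t)=\min\{n^2/t,\ n^3/t^3\},\qquad L=k\log(en/k).
\]
Note that $k\le L\le n$.

\subsection{Upper bound}

We show that the cubic form of a maximally diagonal tensor is dominated by a quadratic form of small trace, in the spirit of Pietsch's domination theorem. Such bounds can then be added over the subtensors.

\begin{lemma}\label{lem:polar}
Let $\Omega$ be positive semidefinite, and suppose that $|p(u)|\le\|u\|_\Omega$ for all unit vectors $u$. Then, for all $x,y,z$,
\[
|\A(x,y,z)|\le\tfrac32\big(\|x\|_\Omega\|y\|\|z\|+\|x\|\|y\|_\Omega\|z\|+\|x\|\|y\|\|z\|_\Omega\big).
\]
\end{lemma}

\begin{proof}
We may assume that $x,y,z$ are unit vectors. Let $v=\epsilon_1x+\epsilon_2y+\epsilon_3z$ with independent uniform signs. Then $6\A(x,y,z)=\EE[\epsilon_1\epsilon_2\epsilon_3p(v)]$, and $|p(v)|\le\|v\|^2\|v\|_\Omega\le9(\|x\|_\Omega+\|y\|_\Omega+\|z\|_\Omega)$.
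\end{proof}

\begin{lemma}\label{lem:dom}
Let $\ell\ge1$ and $\A\in\MD_\ell$. There is a positive semidefinite matrix $\Omega$ such that $\tr\Omega\le C_0f(I)$ and $|p(u)|\le\|u\|_\Omega$ for all unit vectors $u$.
\end{lemma}

\begin{proof}
If $f(I)=0$, then $\A=0$. Otherwise, let $D$ be the diagonal matrix with entries $b_j=(a_j^2+f(I)/\ell)^{1/2}>0$. The matrix $N$ is symmetric, and $N_{jj}=a_j^2$. Let $\tau$ be the smallest number in $[1,\infty)$ with $N+\tau D^2\succeq0$, and put $\Sigma=N+2\tau D^2$. Then
\begin{equation}\label{eq:sigma}
\tau D^2\preceq\Sigma,\qquad N\preceq\Sigma,\qquad\Sigma_{jj}\le3\tau b_j^2.
\end{equation}
Let $K=\max_{\|u\|=1}|p(u)|/\|u\|_\Sigma$. The matrix $\Omega=K^2\Sigma$ dominates $p$ as required, and its trace is $K^2(1+4\tau)f(I)$. It remains to bound $K$ and $\tau$.

\noindent\textbf{Step 1.}
Let $w$ be a unit vector. The reflection $I-2ww^\T$ has columns $q_j=e_j-2w_jw$, and
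\[
\eta_j:=p(q_j)-a_j=-6w_j\A(e_j,e_j,w)+12w_j^2\A(e_j,w,w)-8w_j^3p(w).
\]
By maximality, $\sum_j(a_j+\eta_j)^2\le\sum_ja_j^2$, that is,
\[
\sum_j\eta_j^2\le12w^\T Nw-24\sum_ja_jw_j^2\A(e_j,w,w)+16p(w)\sum_ja_jw_j^3.
\]
By Lemma~\ref{lem:polar} and \eqref{eq:sigma}, we have $|\A(e_j,w,w)|\le\frac32K(\sqrt{3\tau}\,b_j+2\|w\|_\Sigma)$. Moreover, $\sum_j|a_j|w_j^2\le\|Dw\|$ and $\sqrt\tau\|Dw\|\le\|w\|_\Sigma$. Since $36(\sqrt3+2)+16<12\cdot13$, we get
\begin{equation}\label{eq:reflect}
\sum_j\eta_j^2\le12\big(w^\T Nw+13K\|Dw\|\|w\|_\Sigma\big).
\end{equation}

\noindent\textbf{Step 2.}
Number the coordinates so that $b_1$ is the smallest $b_j$. Let $u$ be a unit vector attaining $K$, with its sign chosen so that $u_1\le0$. Take $w=(e_1-u)/\|e_1-u\|$, so that $q_1=u$. From $\sqrt\tau\,b_1\le\sqrt\tau\|Du\|\le\|u\|_\Sigma$, we obtain $|a_1|\le\|u\|_\Sigma$ and $\|e_1\|_\Sigma\le\sqrt3\|u\|_\Sigma$. As $\|e_1-u\|\ge\sqrt2$, it follows that
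\[
|\eta_1|\ge(K-1)\|u\|_\Sigma,\qquad\|Dw\|\le\|w\|_\Sigma\le2\|u\|_\Sigma .
\]
If $K\ge1$, then \eqref{eq:sigma} and \eqref{eq:reflect} give $(K-1)^2\le48(1+13K)$. Hence $K\le627$.

\noindent\textbf{Step 3.}
If $\tau>1$, there is a unit vector $w$ with $w^\T Nw=-\tau\|Dw\|^2$. For this vector $\|w\|_\Sigma=\sqrt\tau\|Dw\|$, and \eqref{eq:reflect} gives $\sqrt\tau\le13K$.
\end{proof}

\begin{proposition}\label{prop:upper}
Let $3\le k\le n$ and $\A\in\MD_{n,k}$. Then
\[
\|\A\|^2\le C\,\frac{n^2}{k}f(I)\qquad\text{and}\qquad\F^*\le C\,\frac{n^3}{k^3}f(I).
\]
\end{proposition}

\begin{proof}
Partition the indices into $m\le6n/k$ sets of size at most $k/3$, with coordinate projections $\Pi_1,\dots,\Pi_m$. For $\alpha\in\{1,\dots,m\}^3$, let $S_\alpha$ be the union of the sets numbered $\alpha_1,\alpha_2,\alpha_3$. Then $\A^{S_\alpha}$ is maximally diagonal. Let $\Omega_\alpha$ be the matrix given for it by Lemma~\ref{lem:dom}. An index lies in $S_\alpha$ for at most $3m^2$ values of $\alpha$, so
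\begin{equation}\label{eq:total}
\sum_\alpha\tr\Omega_\alpha\le3C_0m^2f(I).
\end{equation}

Fix $\alpha$, and let $v_1,v_2,\dots$ be an orthonormal eigenbasis of $\Omega_\alpha$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. By Lemma~\ref{lem:polar}, the bilinear form $\A(v_j,\cdot,\cdot)$ has operator norm at most $\frac92\sqrt{\lambda_j}$ on the span of $\{v_l:l\ge j\}$. Its squared Frobenius norm on this span is then at most $\frac{81}4k\lambda_j$. Grouping the entries of $\A^{S_\alpha}$ in this basis by their smallest index, we get $\|\A^{S_\alpha}\|^2\le\frac{243}4k\tr\Omega_\alpha$. Since $\|\A\|^2\le\sum_\alpha\|\A^{S_\alpha}\|^2$, the first bound follows from \eqref{eq:total}.

For unit vectors $x,y,z$, we apply Lemma~\ref{lem:polar} to each term of
\[
\A(x,y,z)=\sum_\alpha\A(\Pi_{\alpha_1}x,\Pi_{\alpha_2}y,\Pi_{\alpha_3}z).
\]
This gives $|\A(x,y,z)|\le\frac32(T_1+T_2+T_3)$, where
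\[
T_1=\sum_\alpha\|\Pi_{\alpha_1}x\|_{\Omega_\alpha}\|\Pi_{\alpha_2}y\|\|\Pi_{\alpha_3}z\|,
\]
and $T_2,T_3$ are defined similarly. As $\sum_\alpha\|\Pi_{\alpha_2}y\|^2\|\Pi_{\alpha_3}z\|^2=m$, we have $T_1^2\le m\sum_\alpha\|\Pi_{\alpha_1}x\|_{\Omega_\alpha}^2$. When $x$ runs through an orthonormal basis, these bounds add up to at most $m\sum_\alpha\tr\Omega_\alpha$. The same holds for $T_2$ and $T_3$. Hence $\F^*\le Cm\sum_\alpha\tr\Omega_\alpha$, and \eqref{eq:total} gives the second bound.
\end{proof}

\subsection{Lower bound}

For $\B\in\mathscr S_n$, let $\sigma_k(\B)$ be the maximum of $|\B(x,y,z)|$ over unit vectors supported in a common set of $k$ indices. Let $\B^\circ$ be obtained from $\B$ by setting to zero all entries with a repeated index.

\begin{lemma}\label{lem:trap}
If $a\ge8\sigma_k(\B^\circ)$, then $\A=a\sum_ie_i^{\otimes3}+\B^\circ$ belongs to $\MD_{n,k}$.
\end{lemma}

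\begin{proof}
Let $x$ be a unit vector with at most $k$ nonzero entries. Let $t=|x_i|$ be the largest absolute value of an entry, and put $y=x-x_ie_i$. Since $\B^\circ(e_i,e_i,\cdot)=0$,
\[
|\B^\circ(x,x,x)|=|3x_i\B^\circ(e_i,y,y)+\B^\circ(y,y,y)|\le4\sigma_k(\B^\circ)(1-t^2)\le a(1-t).
\]
Also $|\sum_jx_j^3|\le t$, and so $|p(x)|\le a$. The cost function of a $k$-dimensional principal subtensor is therefore at most $ka^2$, which is its value at $I$.
\end{proof}

We apply this lemma to a tensor that is diagonal in a random basis. The following estimate is proved in \ref{sec:proofs}.

\begin{lemma}\label{lem:random}
Let $3\le k\le n$. There is $U\in\mathscr O_n$, with columns $u_r$, such that $\B=\sum_ru_r^{\otimes3}$ satisfies
\[
\|\B-\B^\circ\|\le12\qquad\text{and}\qquad8\sigma_k(\B^\circ)\le C_1\Psi_n(L)^{-1/2}.
\]
\end{lemma}

\begin{theorem}\label{thm:block}
There are absolute constants $c,C>0$ such that, for all $3\le k\le n$,
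\[
c\,\Psi_n\big(k\log(en/k)\big)\le\rho(\MD_{n,k})\le\hat\rho(\MD_{n,k})\le C\,\Psi_n(k).
\]
\end{theorem}

\begin{proof}
The upper bound follows from Proposition~\ref{prop:upper} and $\F^*\le\|\A\|^2$. For the lower bound, write $\rho=\rho(\MD_{n,k})$. Since $\rho\ge1$, we may assume that $n\ge576$. Take $U$ and $\B$ from Lemma~\ref{lem:random}, let $a=C_1\Psi_n(L)^{-1/2}$, and let $\A\in\MD_{n,k}$ be the tensor of Lemma~\ref{lem:trap}. Then $f(I)=na^2$. In the basis $U$, all diagonal entries of $\B$ equal $1$, so
\[
f(U)^{1/2}\ge\sqrt n-\|\A-\B\|\ge\sqrt n-12-a\sqrt n\ge\big(\tfrac12-a\big)\sqrt n .
\]
Hence $2\sqrt\rho\ge\sqrt\rho+1\ge1/(2a)$, that is, $\rho\ge\Psi_n(L)/(16C_1^2)$.
\end{proof}

\begin{remark}
(i) The two bounds differ by a factor of at most $C\log^3(en/k)$. In particular, for $k=\lceil n^\beta\rceil$ with fixed $0<\beta\le1$,
\[
\rho(\MD_{n,k})=\begin{cases}n^{2-\beta+o(1)},&\beta\le1/2,\\ n^{3-3\beta+o(1)},&\beta\ge1/2.\end{cases}
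\]
(ii) Since $\Psi_n(L)\ge n/L$, the ratio stays bounded if and only if $k/n$ stays away from zero. When $k/n\to0$, the tensors in the proof satisfy $\|\A-\B\|=o(\|\B\|)$. Thus the ratio is unbounded even on tensors that are almost exactly diagonalizable.\\
(iii) For fixed $k\ge3$ the logarithm can be removed. Apply Lemma~\ref{lem:trap} with $\B=\mathbf 1^{\otimes3}$ and $a=8k^{3/2}$. Then $f(I)=64k^3n$ and $p(\mathbf 1/\sqrt n)\ge\frac29n^{3/2}$, so $\rho(\MD_{n,k})\ge n^2/(1296k^3)$.
\end{remark}

\section{Conclusions}

For real third order symmetric tensors of dimension $n\ge3$, a local maximum of the diagonalization problem can fall short of the global one by any factor below $(2n-3)^2$, and never by more than $(2n-3)^2$. Triples of indices are the smallest blocks that give a guarantee, and blocks of size proportional to $n$ are needed for a constant factor. These are worst-case statements about all stopping points, and they do not describe the points reached from a random start. The logarithmic gap in Theorem~\ref{thm:block} remains open.

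\appendix
\section{Remaining proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:three}]
If the diagonal is zero, then $f$ vanishes near $I$. So $p$ vanishes on an open set, and $\A=0$. Otherwise, after scaling and a signed permutation of the coordinates, we may assume that $1=a_1\ge a_2\ge a_3\ge0$. Put
\[
g=\A_{123},\qquad R^2=a_1^2+a_2^2+a_3^2\le3,\qquad(\gamma_1,\gamma_2,\gamma_3)=(\gamma_{23},\gamma_{13},\gamma_{12}).
\]
We have to show that $|g|\le2R/\sqrt3$.

For $\omega\in\RR^3$, let $\Delta x=\omega\times x$. Then $\delta_1=(0,\omega_3,-\omega_2)^\T$ and $\Delta^2=\omega\omega^\T-\|\omega\|^2I$. By \eqref{eq:hess} and Lemma~\ref{lem:gamma}, the condition $H(\Delta)\le0$ becomes
\begin{equation}\label{eq:H3}
\begin{split}
\sum_{\rm cyc}\Big[(2\gamma_3-1)(a_1^2+a_2^2)\omega_3^2&+2(\gamma_1a_2a_3-2ga_1)\omega_2\omega_3\\
&+3(\gamma_3a_2\omega_3-\gamma_2a_3\omega_2)^2\Big]\le0,
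\end{split}
\end{equation}
where the sum is over the cyclic shifts of the indices. Let $h(\gamma)=1-2\gamma-3\gamma^2$, so that $h\le4/3$. The choices $\omega=(0,1,\pm1)^\T$ give
\begin{equation}\label{eq:pm}
\big|2g+(3\gamma_2\gamma_3-\gamma_1)a_2a_3\big|\le\tfrac12\big[h(\gamma_3)(1+a_2^2)+h(\gamma_2)(1+a_3^2)\big].
\end{equation}

\noindent\textbf{Case 1: $g\ge0$.}
Since $\gamma_1-3\gamma_2\gamma_3\le4/3$, inequality \eqref{eq:pm} gives
\[
2g\le\tfrac23(2+a_2^2+a_3^2)+\tfrac43a_2a_3\le\tfrac43R^2\le4R/\sqrt3.
\]

\noindent\textbf{Case 2: $g<0$ and $a_3\le1/2$.}
We have
\[
(3\gamma_2\gamma_3-\gamma_1)a_2a_3\le\tfrac12\big[(3\gamma_3^2+1)a_2^2+(3\gamma_2^2+1)a_3^2\big].
\]
For $0\le t\le1$ and any $\gamma$,
\[
h(\gamma)(1+t)+(3\gamma^2+1)t=1+2t-2(1+t)\gamma-3\gamma^2\le1+2t+\tfrac13(1+t)^2\le\tfrac43+3t.
\]
Here $R\le3/2$, so \eqref{eq:pm} yields
\[
-2g\le\tfrac43+\tfrac32(a_2^2+a_3^2)\le\tfrac32R^2\le\tfrac94R<4R/\sqrt3.
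\]

\noindent\textbf{Case 3: $g<0$ and $a_3\ge1/2$.}
Let $s=a_1+a_2+a_3$. Taking $\omega=\mathbf 1$ in \eqref{eq:H3}, we get
\[
4|g|s\le\Phi(\gamma):=\sum_{\rm cyc}\big[(1-2\gamma_3)(a_1^2+a_2^2)-2\gamma_3a_1a_2-3(\gamma_3a_2-\gamma_2a_3)^2\big].
\]
The function $\Phi$ is concave in $\gamma=(\gamma_1,\gamma_2,\gamma_3)$, and
\[
\frac{\partial\Phi}{\partial\gamma_3}(-\mathbf 1)=4a_1^2+4a_2^2-2a_1a_2-6a_3(a_1+a_2).
\]
The convex function $4x^2+4y^2-2xy-3(x+y)$ is nonpositive at the corners of $[1/2,1]^2$, and hence on the whole square. All $a_i$ lie in $[1/2,1]$, so this partial derivative and its two cyclic shifts are nonpositive. Since $\gamma_i\ge-1$, concavity gives
\[
\Phi(\gamma)\le\Phi(-\mathbf 1)=8(a_1a_2+a_2a_3+a_3a_1)\le\tfrac83s^2.
\]
Therefore $|g|\le2s/3\le2R/\sqrt3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:random}]
Let $U$ be Haar distributed on $\mathscr O_n$. We use standard moment, net and decoupling arguments, and write $\|X\|_{L^q}=(\EE|X|^q)^{1/q}$.

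\noindent\textbf{Step 1.}
We have $\B_{iij}=\sum_rU_{ir}^2U_{jr}$. The law of $U$ is invariant under sign changes of its columns, so the cross terms in $\EE\B_{iij}^2$ vanish. By H\"older's inequality,
\[
\EE\B_{iij}^2\le n\,\EE U_{11}^6=\frac{15}{(n+2)(n+4)}.
\]
Hence $\EE\|\B-\B^\circ\|^2\le3\sum_{i,j}\EE\B_{iij}^2\le45$.

\noindent\textbf{Step 2.}
Let $\xi$ be a standard Gaussian vector in $\RR^n$, and let $q\ge2$. The Maurey--Pisier inequality \cite[Theorem 2.2]{Pisier} implies that
\[
\|F(\xi)-\EE F(\xi)\|_{L^q}\le C\sqrt q\,\big\|\,\|\nabla F(\xi)\|\,\big\|_{L^q}
\]
for every locally Lipschitz function $F$ of polynomial growth. The function $G(\xi)=(\sum_r\xi_r^4)^{1/4}$ is $1$-Lipschitz with mean at most $(3n)^{1/4}$, so $\|G(\xi)\|_{L^{2q}}\le C(n^{1/4}+\sqrt q)$. The function $F(\xi)=\sum_r\xi_r^3$ has mean zero and $\|\nabla F\|=3G^2$. Thus
\[
\|F(\xi)\|_{L^q}\le C(\sqrt{nq}+q^{3/2}).
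\]
For a fixed unit vector $x$, the variable $\B(x,x,x)=F(U^\T x)$ has the law of $F(\xi/\|\xi\|)$. The direction of $\xi$ is independent of its length, and $\EE\|\xi\|^{3q}\ge n^{3q/2}$. It follows that
\begin{equation}\label{eq:moment}
\|\B(x,x,x)\|_{L^q}\le Cn^{-3/2}(\sqrt{nq}+q^{3/2})\le C\,\Psi_n(q)^{-1/2}.
\end{equation}

\noindent\textbf{Step 3.}
In the unit sphere of each $k$-dimensional coordinate subspace, choose a $1/27$-net with at most $55^k$ points. The union of these nets has at most $\binom nk55^k\le e^{6L}$ points. Let $M$ be the maximum of $|\B(x,x,x)|$ over this union. Taking $q=6L$ in \eqref{eq:moment}, we get $\EE M\le C\Psi_n(L)^{-1/2}$.

On each of these spheres, $|\B(x,x,x)|\le M+\frac3{27}\sigma_k(\B)$. Lemma~\ref{lem:polar}, with $\Omega$ a multiple of the identity, gives $\sigma_k(\B)\le\frac92(M+\frac19\sigma_k(\B))$. Hence $\sigma_k(\B)\le9M$.

\noindent\textbf{Step 4.}
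Assign each index independently and uniformly to one of three sets, with coordinate projections $\Pi_1,\Pi_2,\Pi_3$. Then $\B^\circ(x,y,z)$ is the average of $27\B(\Pi_1x,\Pi_2y,\Pi_3z)$ over the assignment. So $\sigma_k(\B^\circ)\le27\sigma_k(\B)$, and $\EE\sigma_k(\B^\circ)\le C\Psi_n(L)^{-1/2}$.

By Markov's inequality, with probability at least $1/3$ both $\|\B-\B^\circ\|^2$ and $\sigma_k(\B^\circ)$ are at most three times their means. Since $135<12^2$, any such $U$ has the required properties.
\end{proof}

\end{document}
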